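# On the Price of Collusion in Kernelized Adversarial Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral adversarial representation learning returns a globally optimal embedding for each setting of its utility–invariance trade-off. Its guarantees concern one embedding at a time. We ask how much utility must be given up when recipients with different leakage budgets may pool their embeddings. We first show that, for a scalar sensitive attribute, two optimal embeddings generically leak as much as the unprotected features. We then show that resistance to collusion costs only a constant factor. An explicit spectral construction gives every recipient half of the utility that they could have had alone, for any dimension and any number of recipients. For two recipients, the exact worst-case fraction is $3/4$. For $m$ recipients, when the target or the sensitive attribute is scalar or binary, it is exactly $\tanh^2\theta$, where $m\tanh\theta\,\tanh(\theta/m)=1$. This fraction decreases to $0.6948\ldots$ as $m$ grows. The proof rests on a sharp matrix version of Steffensen's inequality.

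## 1. Introduction

In adversarial representation learning (ARL), an encoder is chosen so that a predictor can recover a target from the embedding while an adversary cannot recover a sensitive attribute. Sadeghi, Yu and Boddeti [1] solved this problem globally for linear and kernel encoders facing linear regressors. Their method, Spectral-ARL (SARL), has a parameter $\lambda$ that moves the encoder along the optimal trade-off curve.

It is natural to use several points of this curve. A data owner may give an invariant embedding to the public and a more informative one to a partner, or may relax the budget after a first release. The existing theory leaves two difficulties.

– Leakage is certified for each embedding separately. An adversary who holds two of them is not covered.

– The optimal subspace rotates as $\lambda$ changes, so a less invariant optimum need not contain a more invariant one. Their difference can be precisely the sensitive direction.

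We therefore require that a coalition learn no more than its most trusted member is allowed to learn. *What fraction of the optimal utility can then be guaranteed to all recipients at once?*

**Contributions:** We show that SARL can fail completely under collusion (Theorem 1), and we reduce collusion-resistant release to a semidefinite program (Lemma 2). A single ordered basis retains the fraction $1/2$ at every budget (Theorem 3). Two recipients can always retain $3/4$ (Theorem 4). Our main result is that $m$ recipients can retain

$$c_m=\tanh^2\theta_m,\qquad\text{where}\qquad m\tanh\theta_m\,\tanh(\theta_m/m)=1, \tag{1}$$

whenever one of the two attributes is scalar or binary (Theorem 5). The constants $c_m$, including $c_2=3/4$, are optimal. So is $1/2$ if the fully invariant recipient must lose nothing (Theorem 6). When $m\ge3$ and both attributes are multidimensional, we prove only that the worst-case fraction lies in $[1/2,c_m]$.

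**Notation:** $C_x$ and $C_{xy}$ denote covariance and cross-covariance matrices, and $\dagger$ denotes the pseudo-inverse. We write $\preceq$ for the positive semidefinite order and $N_+$ for the positive part of a symmetric matrix $N$. Scalar functions act on symmetric matrices through their eigenvalues. Throughout, $g(t)=t/(1+t)$.

## 2. Prior Work

**Optimal Invariant Representations:** The solution of [1] was followed by closed-form kernel ridge players [2] and by an exact trade-off for kernel dependence measures [3]. Zhao et al. [4] characterize the accuracy–invariance frontier in regression, allowing randomized encoders. Our single-recipient benchmark (3) is a frontier of this kind, and we do not claim it as new. These works optimize one embedding. We ask which points can be reached jointly.

**Release at Several Levels:** Collusion-resistant release goes back to Xiao et al. [5]. In differential privacy it is lossless for the geometric mechanism [6] and for Laplace, Gaussian and other additive noise [7, 8]. Taylor et al. [9] study sequential releases under mutual-information constraints on coalitions. Nested descriptions also appear in successive refinement [10] and in Matryoshka representations [11]. For ARL a loss is unavoidable, and we know of no earlier bound on it. The basis in Theorem 3 is the classical orthogonal discriminant basis [12, 13]. Our contribution there is its approximation guarantee.

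**Matrix Inequalities and Hypothesis Testing:** Our optimization problem also compares the operating characteristic of one fixed quantum measurement with that of measurements tuned to each false-alarm level. These two curves are studied by Medlock and Oppenheim [14]. We are not aware of an earlier constant-factor comparison between them. We use two standard ideas from that field, Naimark dilation and pinching [15]. The role of operator monotone functions in Lemma 8 parallels their role in Ameur's theorem on Hilbert couples [16] and in variational formulas for measured divergences [17, 18]. The scalar form of Lemma 7, with constant one, is a case of Steffensen's inequality [19].

## 3. Multi-Level Adversarial Representation Learning

### 3.1 Problem Setting

Let $x\in\mathbb R^d$ be the features, $y$ the target and $s$ the sensitive attribute, all with finite variance. After centering, removing dependent features and whitening, we have $\mathbb E[x]=0$ and $C_x=I$.

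An embedding has the form $z=\Theta x+\xi$. The noise $\xi$ is centered, has finite variance, is independent of $(x,y,s)$, and may be zero. The *utility* $u(z)$ is the reduction in mean squared error obtained by regressing $y$ linearly on $z$. The *leakage* $\ell(z)$ is the same quantity for $s$. In the notation of [1], $u=\operatorname{Tr}C_y-J_y$ and $\ell=\operatorname{Tr}C_s-J_s$.

Put
$$A=C_{xy}C_{xy}^T,\qquad B=C_{xs}C_{xs}^T,\qquad T(z)=C_{xz}C_z^\dagger C_{zx}.$$
The matrix $T(z)$ is the covariance of the best linear predictor of $x$ from $z$. Since $C_{zy}=C_{zx}C_{xy}$, and likewise for $s$,

$$u(z)=\operatorname{Tr}[AT(z)],\qquad \ell(z)=\operatorname{Tr}[BT(z)]. \tag{2}$$

A scalar or one-hot binary target gives $\operatorname{rank}A\le1$. The same holds for $s$ and $B$.

By Lemma 2 below, the best utility of a lone recipient with budget $\varepsilon$ is

$$U(\varepsilon)=\max\{\operatorname{Tr}[AT]:\ 0\preceq T\preceq I,\ \operatorname{Tr}[BT]\le\varepsilon\}. \tag{3}$$

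Now fix budgets $0\le\varepsilon_1\le\dots\le\varepsilon_m$. A *release* is a tuple of embeddings $(z_1,\dots,z_m)$ whose noises may be correlated. It is *collusion-resistant* if every nonempty coalition $J$ satisfies
$$\ell\big((z_j)_{j\in J}\big)\le\max_{j\in J}\varepsilon_j .$$
It *retains the fraction $c$* if it is collusion-resistant and $u(z_k)\ge c\,U(\varepsilon_k)$ for every $k$.

### 3.2 The Linear Case

#### 3.2.1 Optimization Problem

Let $\lambda\in(0,1)$ and $t=\lambda/(1-\lambda)$. When its embedding dimension is not capped, SARL projects $x$ onto the positive eigenspace of $A-tB$ [1, Theorem 3]. This projector maximizes $\operatorname{Tr}[(A-tB)T]$ over $0\preceq T\preceq I$, so it attains (3) at its own leakage. Two such solutions, however, cannot safely coexist. All proofs are in the appendix.

**Theorem 1.** *Let $B=bb^T$, where $b\ne0$ is not an eigenvector of $A$. If $z$ and $z'$ are the SARL embeddings for any two distinct values of $\lambda\in(0,1)$, then $\ell(z,z')=\ell(x)$.*

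The embeddings must therefore be designed together. Call a sequence $0\preceq S_1\preceq\dots\preceq S_m\preceq I$ a *chain*.

**Lemma 2.** *For every chain there is a release with $T((z_j)_{j\in J})=S_{\max J}$ for all coalitions $J$. The fraction $c$ can be retained if and only if some chain satisfies*

$$\operatorname{Tr}[BS_k]\le\varepsilon_k,\qquad \operatorname{Tr}[AS_k]\ge c\,U(\varepsilon_k),\qquad k=1,\dots,m. \tag{4}$$

The release is $z_k=S_kx+\xi_k$, with jointly Gaussian noise satisfying

$$\operatorname{Cov}(\xi_j,\xi_k)=S_{\min(j,k)}-S_jS_k. \tag{5}$$

The noise is drawn once per record.

#### 3.2.2 Learning

The following construction does not need to know the budgets. Given $e_1,\dots,e_{j-1}$, choose a unit vector $e_j$ attaining

$$\rho_j=\min\Big\{\frac{v^TBv}{v^TAv}:\ v\perp e_1,\dots,e_{j-1},\ \ v^TAv>0\Big\}. \tag{6}$$

Stop when $A$ vanishes on the remaining subspace. For a budget $\varepsilon$, let $j$ be the first index with $\sum_{i\le j}e_i^TBe_i>\varepsilon$, and set

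$$S(\varepsilon)=\sum_{i<j}e_ie_i^T+\kappa\, e_je_j^T, \tag{7}$$

where $\kappa\in[0,1)$ makes $\operatorname{Tr}[BS(\varepsilon)]=\varepsilon$. If there is no such index, set $S(\varepsilon)=\sum_ie_ie_i^T$. Each recipient thus receives a prefix of one list of coordinates, with noise on the last coordinate only.

**Theorem 3.** *For all $A,B\succeq0$, the family (7) is nondecreasing in $\varepsilon$ and satisfies*
$$\operatorname{Tr}[BS(\varepsilon)]\le\varepsilon,\qquad \operatorname{Tr}[AS(\varepsilon)]\ge\tfrac12U(\varepsilon)\qquad\text{for all }\varepsilon\ge0 .$$
*Moreover, $\operatorname{Tr}[AS(0)]=U(0)$.*

### 3.3 Non-Linear Extension Through Kernelization

Let $\tilde K$ be the centered kernel matrix of $n$ samples, and let the columns of $L_x$ be an orthonormal basis of its range. On the sample, the kernel encoders of [1] are, up to additive constants, the linear functions of the rows of $\sqrt n\,L_x$. These rows have zero empirical mean and identity covariance. All our guarantees therefore hold for Kernel-SARL under the empirical distribution, with
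$$A=\tfrac1nL_x^T\tilde Y^T\tilde YL_x,\qquad B=\tfrac1nL_x^T\tilde S^T\tilde SL_x,$$
where $\tilde Y$ and $\tilde S$ are the centered label matrices. The constants depend on neither the kernel nor $n$.

If $\mathbb E[y\mid x]$ and $\mathbb E[s\mid x]$ are affine in $x$, then (2) holds for every randomized non-linear encoder of finite variance. This is the case in Theorem 6, so richer encoders cannot evade it.

## 4. Analytical Bounds

The construction (7) serves the least trusted recipient perfectly. Withholding some utility from that recipient leaves more for the others. We now determine how much can be gained.

**Theorem 4.** *For all $A,B\succeq0$ and any two budgets, the fraction $3/4$ can be retained.*

For $m\ge2$, equation (1) has a unique positive root $\theta_m$, since its left side increases from $0$ to $m$. As $m$ grows, $m\tanh(\theta/m)$ increases to $\theta$. Hence $c_m$ decreases to $c_\infty=\tanh^2\theta_\infty$, where $\theta_\infty\tanh\theta_\infty=1$.

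| $m$ | $2$ | $3$ | $4$ | $\infty$ |
|---|---|---|---|---|
| $c_m$ | $3/4$ | $(3+2\sqrt3)/9\approx0.7182$ | $(5+2\sqrt{10})/16\approx0.7078$ | $\approx0.6948$ |

**Theorem 5.** *Suppose that $\operatorname{rank}A\le1$ or $\operatorname{rank}B\le1$. For any $m\ge2$ budgets, the fraction $c_m$ can be retained. Moreover, one nondecreasing family $0\preceq S(\varepsilon)\preceq I$ satisfies $\operatorname{Tr}[BS(\varepsilon)]\le\varepsilon$ and $\operatorname{Tr}[AS(\varepsilon)]\ge c_\infty U(\varepsilon)$ for all $\varepsilon\ge0$.*

With this family, or with (7), recipients may arrive in any order. The noise for a new recipient is sampled from (5), conditionally on the noise already used.

Two Gaussian features suffice to show that these constants are optimal. For $L>0$, consider

$$x\sim\mathcal N(0,I_2),\qquad y=x_1+Lx_2,\qquad s=Lx_2. \tag{8}$$

**Theorem 6.**

*(a) For every $m\ge2$ and $c'>c_m$, there are $m$ budgets and a value of $L$ for which no release in (8) retains $c'$.*

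*(b) In (8) with budgets $0$ and $1$, every collusion-resistant release with $u(z_1)=U(0)$ has $u(z_2)\le(\frac12+o(1))\,U(1)$ as $L\to\infty$.*

The hyperbolic functions in (1) come from the next inequality, which needs no rank or commutation assumption.

**Lemma 7.** *Let $m\ge2$ and $p_1,\dots,p_m>0$. Put $P_k=\sum_{j\le k}p_j$, $P_0=0$ and $d_k=g(P_k)-g(P_{k-1})$. For any matrices $0\preceq T_k\preceq I$,*

$$c_m\sum_kd_kT_k\ \preceq\ g\Big(\sum_kp_kT_k\Big), \tag{9}$$

$$\sum_kd_k(I-T_k)\ \preceq\ g\Big(\sum_kp_k(I-c_mT_k)\Big). \tag{10}$$

To prove Theorem 5, we show that in the rank-one case every obstruction to (4) is a nonnegative combination of the functions $1$, $t$ and $g(\beta t)$. Inequality (9) rules out these obstructions for a scalar target, and (10) does so for a scalar sensitive attribute.

## 5. Computational Complexity

Compressing a chain to the range of $A+B$ preserves its order and all the traces in (4). This range has dimension $r\le\dim y+\dim s$. After the whitening or kernel factorization that SARL already performs, (6) requires at most $r$ generalized eigenproblems of size at most $r$. The best fraction for a given data set is found by maximizing $c$ in (4), a semidefinite program in $m$ matrices of size $r\times r$. The size of neither problem grows with the number of samples or features.

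## 6. Numerical Example

Take (8) with $L=10$ and budgets $0$ and $1$. The separately optimal embeddings are $x_1$ and $\sqrt{0.99}\,x_1+0.1\,x_2$, which together determine $s$. The following values are computed in closed form.

| Release | $u(z_1)$ | $u(z_2)$ | $\ell(z_1,z_2)$ |
|---|---|---|---|
| Separate optima | $1$ | $3.98$ | $100$ |
| Theorem 3 | $1$ | $2$ | $1$ |
| Theorem 4 | $0.75$ | $2.99$ | $1$ |

The last row uses $S_1=\operatorname{diag}(3/4,0)$ and $S_2=S_1+ww^T$, with $w=(\sqrt{0.99}/2,\ 0.1)^T$.

The same family shows that noise is necessary for linear encoders. Suppose the budgets are $0$ and $L^2/2$, and a noiseless collusion-resistant release gives the first recipient positive utility. Then both embeddings must be functions of $x_1$ alone. The second recipient has utility at most $1$, whereas $U(L^2/2)\ge L^2/2$.

## 7. Concluding Remarks

The points of the optimal ARL trade-off curve cannot in general be released together, but a constant fraction of the whole curve can. We found the exact fraction for two recipients, and for any number of recipients when one attribute is scalar or binary.

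We conjecture that $c_m$ remains exact without the rank assumption, but we have not proved this. The assumption enters only through Lemma 8. As in [1], leakage is measured against linear regressors. For jointly Gaussian data, our releases are also jointly Gaussian with the data, so the guarantees then hold against every adversary under squared loss.

## Appendix A. Proofs

Sections A.1–A.4 prove Theorem 1, Lemma 2 and Theorems 3 and 4. Section A.5 proves Lemma 7, and Sections A.6 and A.7 prove Theorems 5 and 6.

We repeatedly use the following form of the Cauchy–Schwarz inequality. For $E\succeq0$ and $h,p>0$,

$$\frac{hp}{h+p}\,(v_1+v_2)^TE(v_1+v_2)\le h\,v_1^TEv_1+p\,v_2^TEv_2. \tag{11}$$

### A.1 Proof of Theorem 1

The space $\mathcal K=\operatorname{span}\{b,Ab,A^2b,\dots\}$ is invariant under $A$ and $B$. An eigenvector of $A$ that is orthogonal to $b$ is orthogonal to all of $\mathcal K$. Hence $\mathcal K$ contains no such eigenvector.

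In particular, every nonzero $v\in\mathcal K\cap b^\perp$ has $Av\ne0$, so $v^T(A-tB)v=v^TAv>0$. The positive eigenspace $V_t$ of $(A-tB)|_{\mathcal K}$ therefore has codimension at most one in $\mathcal K$.

Suppose that $t\ne t'$ and $V_t+V_{t'}\ne\mathcal K$. Then $V_t=V_{t'}$ is a hyperplane of $\mathcal K$. Its normal is an eigenvector of both $A-tB$ and $A-t'B$, and hence of both $A$ and $B$. As an eigenvector of $B$, it is parallel or orthogonal to $b$. The hypothesis excludes the first case, and the first paragraph excludes the second.

Thus $b\in V_t+V_{t'}$. Since $T(z,z')$ is the projector onto the sum of the two SARL subspaces, $\ell(z,z')=\|b\|^2=\ell(x)$. ∎

### A.2 Proof of Lemma 2

Given a chain, put $S_0=0$ and $S_{m+1}=I$. Draw independent vectors $\eta_j\sim\mathcal N(0,S_j-S_{j-1})$ for $j=1,\dots,m+1$, and let
$$\xi_k=\sum_{j\le k}\eta_j-S_k\sum_{j\le m+1}\eta_j,\qquad z_k=S_kx+\xi_k .$$
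Expanding gives (5). Therefore $\operatorname{Cov}(z_j,z_k)=S_{\min(j,k)}$ and $\operatorname{Cov}(x,z_j)=S_j$. It follows that $x-z_k$ is uncorrelated with $z_j$ for all $j\le k$. The best linear predictor of $x$ from a coalition $J$ is thus $z_{\max J}$, whose covariance is $S_{\max J}$. With (2), this proves the first claim and the sufficiency of (4).

Conversely, $v^TT(z)v$ is the squared $L^2$ norm of the projection of $v^Tx$ onto the span of the centered coordinates of $z$. It lies in $[0,\|v\|^2]$ and cannot decrease when coordinates are added. So, for any release, $S_k=T(z_1,\dots,z_k)$ is a chain with $S_k\succeq T(z_k)$. If the release retains $c$, this chain satisfies (4). ∎

### A.3 Proof of Theorem 3

Let $\mathcal H_j=\{e_1,\dots,e_{j-1}\}^\perp$. The minimum in (6) is attained. Indeed, minimizing $v^TBv$ over the component of $v$ in $\mathcal H_j\cap\ker A$ leaves a quadratic form on a compact ellipsoid. The ratios $\rho_j$ are nondecreasing because the spaces $\mathcal H_j$ shrink.

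The form $B-\rho_jA$ is nonnegative on $\mathcal H_j$ and vanishes at $e_j$. Hence $e_j^TBv=\rho_j\,e_j^TAv$ for all $v\in\mathcal H_j$. In the coordinates $e_j$, this says
$$B_{jk}=\min(\rho_j,\rho_k)\,A_{jk}.$$
It also shows that $B$ has no cross terms between the $e_j$ and the final subspace, on which $A$ vanishes. With $F_\tau=\sum_{\rho_j\le\tau}e_je_j^T$, we obtain

$$B\succeq\int_0^\infty(I-F_\tau)A(I-F_\tau)\,d\tau. \tag{12}$$

For any projector $F$,
$$FAF+(I-F)A(I-F)-\tfrac12A=\tfrac12(2F-I)A(2F-I)\succeq0 .$$
Average this over $F=F_\tau$ for $\tau\in[0,\rho]$, apply (12), and take the trace against an optimizer of (3). For every $\rho>0$, this gives

$$\tfrac12U(\varepsilon)\le\frac1\rho\int_0^\rho\operatorname{Tr}[AF_\tau]\,d\tau+\frac\varepsilon\rho=\sum_iA_{ii}\Big(1-\frac{\rho_i}\rho\Big)_++\frac\varepsilon\rho. \tag{13}$$

If the index $j$ in (7) exists, then $\rho_j>0$ and $\varepsilon=\sum_{i<j}\rho_iA_{ii}+\kappa\rho_jA_{jj}$. At $\rho=\rho_j$, the right side of (13) equals
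$$\sum_{i<j}A_{ii}+\kappa A_{jj}=\operatorname{Tr}[AS(\varepsilon)].$$
If no such index exists, then $\operatorname{Tr}[AS(\varepsilon)]=\operatorname{Tr}A\ge U(\varepsilon)$. Monotonicity and the leakage bound are immediate from (7).

Finally, $U(0)$ is the trace of $A$ compressed to $\ker B$. The vectors with $\rho_j=0$ lie in $\ker B$, and $A$ vanishes on their orthogonal complement in $\ker B$. Hence $\operatorname{Tr}[AS(0)]=U(0)$. ∎

### A.4 Proof of Theorem 4

We may assume $\varepsilon_1>0$. Otherwise, increase both budgets by $\delta$ and let $\delta\to0$, using the compactness of the set of chains and the monotonicity of $U$.

Let $T_1$ and $T_2$ be optimizers of (3) at the two budgets. By Lagrange duality, there is $t\ge0$ such that $T_1$ maximizes $\operatorname{Tr}[NT]$ over $0\preceq T\preceq I$, where $N=A-tB$. Write $T_1$ as a convex combination of projectors $\Pi$. Each of them is also a maximizer, so $\Pi N=N\Pi=N_+$.

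For each such $\Pi$, put
$$D=I-\tfrac12\Pi,\qquad S_\Pi=\tfrac34\Pi+DT_2D.$$
This matrix has three properties.

1. Since $D^2=I-\frac34\Pi$, we have $\frac34\Pi\preceq S_\Pi\preceq I$.

2. Apply (11) to $v=\frac12\Pi v+Dv$ with $h=3$, $p=1$ and $E=T_2\preceq I$. This gives $S_\Pi\succeq\frac34T_2$.

3. Since $DND=N-\frac34N_+$, we have $\operatorname{Tr}[N(S_\Pi-T_2)]=\frac34\operatorname{Tr}[N_+(I-T_2)]\ge0$.

Let $S_1=\frac34T_1$, and let $S'$ be the corresponding convex combination of the $S_\Pi$. Then
$$S_1\preceq S'\preceq I,\qquad S'\succeq\tfrac34T_2,\qquad \operatorname{Tr}[NS']\ge\omega:=\operatorname{Tr}[NT_2].$$
The matrix $S_1$ satisfies (4) with $c=3/4$. If $\operatorname{Tr}[BS']\le\varepsilon_2$, take $S_2=S'$.

Otherwise, choose $S_2$ on the segment from $S_1$ to $S'$ with $\operatorname{Tr}[BS_2]=\varepsilon_2$. The optimality of $T_1$ gives $\operatorname{Tr}[NS_1]\ge\frac34\omega$, so $\operatorname{Tr}[NS_2]\ge\min(\omega,\frac34\omega)$. Since $\omega+t\varepsilon_2\ge U(\varepsilon_2)$,
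$$\operatorname{Tr}[AS_2]=\operatorname{Tr}[NS_2]+t\varepsilon_2\ge\min\big(\omega,\tfrac34\omega\big)+t\varepsilon_2\ge\tfrac34U(\varepsilon_2).\qquad∎$$

### A.5 Proof of Lemma 7

Write $c=c_m$, $\theta=\theta_m$ and $\nu_k=1+P_k$, so that $d_k=p_k/(\nu_{k-1}\nu_k)$. Define

$$h_k=\frac{c\,p_k}{\nu_{k-1}\nu_k-c}>0,\qquad\text{so that}\qquad c\,d_k=\frac{h_kp_k}{h_k+p_k}. \tag{14}$$

Define angles by $\tanh\phi_k=\sqrt c/\nu_k$. Then $\theta=\phi_0>\phi_1>\dots>\phi_m>0$, and the subtraction formula gives

$$h_k=\sqrt c\,\tanh(\phi_{k-1}-\phi_k). \tag{15}$$

Since $\tanh$ is increasing and concave on $[0,\infty)$,
$$\sum_kh_k\le m\tanh\theta\,\tanh(\theta/m)=1 .$$

Let $M=\sum_kp_kT_k$. Split any vector as $v=v_1+v_2$, with $v_2=(I+M)^{-1}v$ and $v_1=Mv_2$. By (11), (14) and $T_k\preceq I$,
$$c\sum_kd_k\,v^TT_kv\le\|v_1\|^2+v_2^TMv_2=v^T(M^2+M)(I+M)^{-2}v=v^Tg(M)v .$$
This proves (9).

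For (10), let $\nu=\nu_m$ and $H=\sum_kd_kT_k$. Apply (9) to the reversed list $T_m,\dots,T_1$, giving $T_k$ the weight $\nu d_k=\nu/\nu_{k-1}-\nu/\nu_k$. The partial sums of these weights just before and just after $T_k$ are $\nu/\nu_k-1$ and $\nu/\nu_{k-1}-1$. The increment of $g$ between them is $p_k/\nu$. Hence
$$\frac c\nu M\preceq g(\nu H)=I-(I+\nu H)^{-1}.$$
Rearranging and inverting gives $(\nu I-cM)^{-1}\preceq\nu^{-1}I+H$. Therefore
$$g\Big(\sum_kp_k(I-cT_k)\Big)=I-(\nu I-cM)^{-1}\succeq(1-\nu^{-1})I-H=\sum_kd_k(I-T_k).\qquad∎$$

### A.6 Proof of Theorem 5

We first show that, when one of the two matrices has rank one, it suffices to test the single function $g$.

**Lemma 8.** *Let $f\in\mathbb R^d$, let $G,Q_1,\dots,Q_m\succeq0$, and let $\|f\|^2\ge\alpha_1\ge\dots\ge\alpha_m\ge0$. Suppose that for all $p_1,\dots,p_m>0$, with $d_k$ as in Lemma 7,*

$$\sum_kd_k\alpha_k\le f^Tg\Big(\sum_kp_kQ_k\Big)f. \tag{16}$$

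*Then there are matrices $I\succeq R_1\succeq\dots\succeq R_m\succeq0$ with $f^TR_kf\ge\alpha_k$ and $\operatorname{Tr}[GR_k]\le\operatorname{Tr}[GQ_k]$ for all $k$.*

*Proof.* If $f=0$, take $R_k=0$. Let $f\neq0$, and suppose that no such matrices exist.

*Step 1: a dual certificate.* The decreasing sequences $R=(R_k)$ between $0$ and $I$ form a compact convex set. Strict separation gives $w_k,p_k\ge0$ with

$$\max_R\sum_k\big(w_kf^TR_kf-p_k\operatorname{Tr}[GR_k]\big)<\sum_kw_k\alpha_k-\operatorname{Tr}[GM], \tag{17}$$

where $M=\sum_kp_kQ_k$. After a small perturbation, every $p_k$ is positive. Let $W_k$ and $P_k$ be the partial sums of the $w_k$ and $p_k$, with $W_0=P_0=0$.

Write $R_k=\sum_{j\ge k}E_j$, where $E_0,\dots,E_m\succeq0$ sum to $I$. By strong duality for semidefinite programs, the left side of (17) is
$$\max_E\sum_{k=0}^m\operatorname{Tr}\big[(W_kff^T-P_kG)E_k\big]=\min\big\{\operatorname{Tr}Y:\ Y\succeq W_kff^T-P_kG,\ \ 0\le k\le m\big\}.$$
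Both programs are strictly feasible. The constraint for $k=0$ says $Y\succeq0$. Adding a small multiple of $I$ to a minimizer, we obtain $Y\succ0$ with

$$Y+P_kG\succeq W_kff^T,\qquad \operatorname{Tr}Y+\operatorname{Tr}[GM]<\sum_kw_k\alpha_k. \tag{18}$$

*Step 2: the form of the certificate.* For $t\ge0$, let
$$\psi(t)=\min\{v^T(Y+tG)v:\ f^Tv=1\}.$$
By (18), $\psi(P_k)\ge W_k$. Diagonalize the two quadratic forms simultaneously on the hyperplane $f^Tv=1$. In suitable affine coordinates $\zeta$,
$$v^TYv=\gamma_0+\sum_j\zeta_j^2,\qquad v^TGv=\gamma_1+\sum_j\beta_j(\zeta_j-\sigma_j)^2,$$
with $\gamma_0,\gamma_1,\beta_j\ge0$. Minimizing over each coordinate gives

$$\psi(t)=\gamma_0+\gamma_1t+\sum_j\sigma_j^2\,g(\beta_jt). \tag{19}$$

*Step 3: the contradiction.* Put $\alpha_{m+1}=0$. For a function $\chi$, define
$$\Lambda(\chi)=\sum_{k=1}^m(\alpha_k-\alpha_{k+1})\,\chi(P_k).$$
We claim that $\Lambda(\chi)\le f^T\chi(M)f$ for each function in (19). For $\chi(t)=g(\beta t)$ with $\beta>0$, this is (16) with the weights $\beta p_k$, after summation by parts. Dividing by $\beta$ and letting $\beta\to0$ gives the case $\chi(t)=t$. For $\chi=1$, it is $\alpha_1\le\|f\|^2$. Hence $\Lambda(\psi)\le f^T\psi(M)f$.

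Let $v_i$ be an orthonormal eigenbasis of $M$, with eigenvalues $\mu_i\ge0$. Then
$$\begin{aligned}
\sum_kw_k\alpha_k=\sum_k(\alpha_k-\alpha_{k+1})W_k&\le\Lambda(\psi)\le\sum_i\psi(\mu_i)(f^Tv_i)^2\\
&\le\sum_iv_i^T(Y+\mu_iG)v_i=\operatorname{Tr}Y+\operatorname{Tr}[GM].
\end{aligned}$$
The last inequality follows from the definition of $\psi$. This contradicts (18). ∎

We now prove Theorem 5. Let $T_k$ be an optimizer of (3) at $\varepsilon_k$.

**Scalar target.** Let $A=aa^T$. Apply Lemma 8 with
$$f=a,\qquad G=B,\qquad Q_k=T_{m+1-k},\qquad \alpha_k=c_m\,a^TQ_ka=c_mU(\varepsilon_{m+1-k}).$$
The $\alpha_k$ are nonincreasing and lie in $[0,\|a\|^2]$, and (16) follows from (9). The chain $S_k=R_{m+1-k}$ satisfies (4) with $c=c_m$.

**Scalar sensitive attribute.** Let $B=bb^T$. Apply Lemma 8 with
$$f=b,\qquad G=A,\qquad Q_k=I-c_mT_k,\qquad \alpha_k=(\|b\|^2-\varepsilon_k)_+ .$$
The $\alpha_k$ are nonincreasing and $\alpha_k\le b^T(I-T_k)b$, so (16) follows from (10). The chain $S_k=I-R_k$ satisfies
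$$b^TS_kb\le\|b\|^2-\alpha_k\le\varepsilon_k,\qquad \operatorname{Tr}[AS_k]\ge\operatorname{Tr}[A(I-Q_k)]=c_mU(\varepsilon_k).$$

**All budgets at once.** The maps from $[0,\infty)$ to $\{0\preceq S\preceq I\}$ form a compact space in the product topology. Each order, leakage or utility constraint in the theorem defines a closed subset. Any finitely many of these constraints can be met, because $c_m\ge c_\infty$. Hence all of them can be met together. ∎

### A.7 Proof of Theorem 6

In (8), $A=aa^T$ and $B=bb^T$, where $b=(0,L)^T$, $a=e+b$ and $e=(1,0)^T$. For $0\le r\le L$, the projector onto $(\sqrt{1-r^2/L^2},\ r/L)^T$ has leakage $r^2$. Therefore

$$U(r^2)\ge\big(\sqrt{1-r^2/L^2}+r\big)^2\longrightarrow(1+r)^2\qquad(L\to\infty). \tag{20}$$

**Part (a).** Write $c=c_m$ and $\theta=\theta_m$. For $\delta\in(0,\theta)$, put
$$\phi_k=\theta-k(\theta-\delta)/m,\qquad \nu_k=\sqrt c/\tanh\phi_k,\qquad p_k=\nu_k-\nu_{k-1}.$$
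Define $P_k$, $d_k$ and $h_k$ as in Section A.5. By (15), as $\delta\to0$,

$$\sum_kh_k=m\tanh\theta\,\tanh\frac{\theta-\delta}m\to1,\qquad \sum_kd_k=1-\frac1{\nu_m}\to1. \tag{21}$$

The numbers $r_k=h_k/p_k=c/(\nu_{k-1}\nu_k-c)$ decrease in $k$. By (14),

$$c\,d_k(1+r_k)^2-p_kr_k^2=h_k. \tag{22}$$

Choose the budgets $\varepsilon_{m+1-k}=r_k^2$. For any chain, put $R_k=S_{m+1-k}$, $R_{m+1}=0$ and $E_k=R_k-R_{k+1}\succeq0$. Summation by parts, followed by (11) with $h=1$ and $p=P_k$, gives
$$\sum_k\big(d_k\,a^TR_ka-p_k\,b^TR_kb\big)=\sum_k\big(g(P_k)\,a^TE_ka-P_k\,b^TE_kb\big)\le\sum_ke^TE_ke\le1 .$$
If the fraction $c'$ can be retained, Lemma 2 then yields
$$\sum_k\big(c'd_kU(r_k^2)-p_kr_k^2\big)\le1 .$$
Suppose that this holds for every $L$. Letting $L\to\infty$ and using (20) and (22), we get
$$\sum_kh_k+(c'-c)\sum_kd_k(1+r_k)^2\le1 .$$
Since $c'>c$, this contradicts (21) when $\delta$ is small.

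**Part (b).** Here $U(0)=1$. Let $S_1\preceq S_2$ be the chain of the release, as in Section A.2. Zero leakage and unit utility force $S_1=ee^T$. Then $ee^T\preceq S_2\preceq I$ forces $S_2e=e$. Consequently,
$$u(z_2)\le a^TS_2a=1+b^TS_2b\le2,$$
while $U(1)\ge4-o(1)$ by (20). ∎
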